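\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Asymptotic Exchangeability\\
for the Bayesian Bootstrap for Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the Bayesian bootstrap for mixture models
of Cui and Walker converges and generates an asymptotically exchangeable
sequence. The original argument passes through two tightness lemmas, a
convergence theorem for random measures, and a lemma of Aldous. We use none of
these. The key is an exact identity, obtained by dividing a positive test
function of each future observation by its predictive mean. Asymptotic
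exchangeability follows from it by bounded convergence, with no need for stable
convergence. The conditions on the kernel are slightly weaker than the original
ones, and the mixtures are shown to converge in total variation.
\end{abstract}

\noindent\textbf{Keywords:} Asymptotic exchangeability; Martingale; Mixing
distribution; Predictive distribution.

\section{Introduction}

The Bayesian bootstrap (BB) of \cite{Rubin} can be run as a sequential scheme,
in which each new observation is drawn from the current estimate of the
distribution and is then used to revise that estimate. The random limit of the
estimates is a posterior sample; see \cite{FHW} for the general theory. Cui and
Walker \cite{CW} carried this scheme over to a mixing distribution, with weights
and locations both revised by stochastic gradient steps. The result is known as
the Bayesian bootstrap for mixture models (BBM).

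Write $y_{1:n}$ for the data and, for $m\ge n$, write $P_m$ for the conditional
distribution of $y_{m+1}$ given $y_{1:m}$. The theory in \cite{CW} has two
parts. The first shows that the weights, the locations and $P_m$ converge almost
surely. The second is the main theorem, \cite[Theorem 3]{CW}: whenever $(P_m)$
converges weakly almost surely, the simulated sequence is asymptotically
exchangeable. Our aim is to prove both parts from textbook facts alone.

\subsection{From predictives to exchangeability}

In \cite{CW} the main theorem is deduced from Lemma 8.2(b) of Aldous
\cite{Aldous}, which asserts the same implication for a general sequence, and
so contains all of the work. Other predictive schemes rest on this lemma too;
see, for example, \cite{CW2}, \cite{BC1} and \cite{ARD}.

The shortest proof of the lemma known to us is that of Leisen, Pratelli and Rigo
\cite[Theorem 2]{LPR}, who need only convergence in probability. To describe it,
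put $P_mf=\int f\,dP_m$ and consider two observations. For bounded continuous
$f$ and $h$,
$$E\,[f(y_{m+1})\,h(y_{m+2})]=E\,[f(y_{m+1})\,P_{m+1}h],$$
and $P_{m+1}h$ is now replaced by its limit $P_\infty h$. This limit depends on
the whole future, so it cannot be taken outside the next conditional
expectation. One therefore has to prove that $(y_m)$ converges stably, which is
done first for events with a finite horizon and then for all events by
approximation. Longer blocks are reached by an induction which repeats the
limiting argument. For conditionally identically distributed sequences there is
a related induction in \cite[Lemma 2.1]{BPR04}; see \cite{BC2} for a recent
extension of that approach.

\subsection{Dividing by the predictive mean}

Our proposal is to cancel the term $P_{m+1}h$ instead of approximating it. If
$1\le h\le 2$, then
$$E\left[f(y_{m+1})\,h(y_{m+2})\,\frac{P_mh}{P_{m+1}h}\right]
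=E\,[f(y_{m+1})\,P_mh]=E\,[P_mf\;P_mh].$$
The ratio we have inserted is bounded and tends to 1, and the right side already
has the required product form. No limit has appeared inside a conditional
expectation, and a block of any length is handled by the same line.

Dividing by conditional means to obtain a mean one martingale is a classical
device. With characteristic functions it underlies the principle of conditioning
for sums of dependent variables; see \cite{Jak}. What we add is the observation
that, used with test functions bounded away from zero, it proves the lemma of
Aldous directly. We have not found this proof in the literature.

The paper is arranged as follows. Section~\ref{sec:bbm} sets out the algorithm
and Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:ill} looks at
two kernels, and Section~\ref{sec:sum} compares the argument with the earlier
ones.

\section{The Bayesian bootstrap for mixture models (BBM)}
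\label{sec:bbm}

The data $y_{1:n}$ are held fixed throughout, and $E_m$ denotes expectation
given $y_{1:m}$. Let $\Theta$ be an interval in $\mathbb{R}^d$, that is, a
product of $d$ nondegenerate intervals, and let $k(y\mid\theta)$ be a density in
$y$ for each $\theta\in\Theta$. We take $y$ to be real, though nothing changes
if it is a vector.

The algorithm starts from locations $\theta_{1,n},\ldots,\theta_{r,n}\in\Theta$
and positive weights $w_{1,n},\ldots,w_{r,n}$ with sum 1. These usually come
from the nonparametric maximum likelihood estimator, but their origin plays no
role here. At stage $m\ge n$ the mixing distribution and the density of $P_m$
are
$$G_m=\sum_{j=1}^r w_{j,m}\,\delta_{\theta_{j,m}}
\qquad\mbox{and}\qquad
p_m(y)=\sum_{j=1}^r w_{j,m}\,k(y\mid\theta_{j,m}).$$
One draws $y_{m+1}$ from $p_m$ and sets
\begin{align}
w_{j,m+1}&=(1-\eta_m)\,w_{j,m}
+\eta_m\,\frac{w_{j,m}\,k(y_{m+1}\mid\theta_{j,m})}{p_m(y_{m+1})},
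\label{eq:w}\\
\theta_{j,m+1}&=\theta_{j,m}
+\eta_m\,g_{j,m}\,
\frac{w_{j,m}\,\nabla_\theta k(y_{m+1}\mid\theta_{j,m})}{p_m(y_{m+1})}.
\label{eq:theta}
\end{align}
Here the $\eta_m\in(0,1)$ are constants; in \cite{CW} they are $1/m$, up to a
shift of the index. The factor $g_{j,m}\ge0$ is a function of $y_{1:m}$, and may
be chosen separately for each coordinate. As in \cite{CW}, the locations are
assumed to stay in $\Theta$, since otherwise the algorithm is not defined.

\section{Convergence and asymptotic exchangeability}
\label{sec:theory}

We first show that $(P_m)$ converges, and then prove the main theorem. The two
proofs can be read independently.

\subsection{Convergence}

The one result needed from martingale theory is the following; see, for example,
\cite[Chapter 7]{Kal}.

\begin{theorem}[Doob]
\label{thm:doob}
A real martingale with bounded second moments has a finite limit almost surely.
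\end{theorem}

For a given coordinate of $\theta$, write $k'$ for the partial derivative of $k$
and $I(\theta)=\int_{\{k>0\}}(k')^2/k\,dy$ for the Fisher information. For each
coordinate we assume:
\begin{enumerate}[label=(R.\arabic*),align=left]
\item\label{R1} The derivative $k'(y\mid\theta)$ exists for all $y$ and all
$\theta\in\Theta$.
\item\label{R2} For every bounded interval $B\subset\Theta$ there is an
integrable $\phi_B$ with $|k'(y\mid\theta)|\le\phi_B(y)$ for all $y$ and all
$\theta\in B$.
\item\label{R3} $\sum_m\eta_m^2<\infty$, and
$g_{j,m}^2\,w_{j,m}\,I(\theta_{j,m})\le C$ for all $j$ and $m$, with $C$ a
constant.
\end{enumerate}
Conditions \ref{R1} and \ref{R2} are those of \cite{CW}, except that there a
single $\phi$ must serve on all of $\Theta$. Condition \ref{R3} covers both
choices of step size made in that paper. For compact $\Theta$, continuous $I$
and $g\equiv1$, take $C=\max_\Theta I$. For general $\Theta$ and
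$g_{j,m}=\{I(\theta_{j,m})I(\theta_{j,n})w_{j,m}\}^{-1/2}$, take
$C=\max_j1/I(\theta_{j,n})$.

We may use the same $\phi_B$ for all coordinates. The mean value theorem,
applied to one coordinate at a time, then gives
\begin{equation}
\label{eq:lip}
|k(y\mid\theta)-k(y\mid\tilde\theta)|\le\phi_B(y)\,\|\theta-\tilde\theta\|_1,
\qquad\theta,\tilde\theta\in B.
\end{equation}
So we may differentiate $\int k\,dy=1$ under the integral, to get
$\int k'\,dy=0$. Also, $\theta\mapsto k(\cdot\mid\theta)$ is Lipschitz into
$L^1$ on bounded sets. It therefore extends to a continuous map from the closure
of $\Theta$ to the densities in $L^1$, which gives a meaning to
$k(\cdot\mid\theta)$ should a limit point fall outside $\Theta$.

\begin{theorem}[Convergence]
\label{thm:conv}
Under \ref{R1}--\ref{R3}, with probability one, all the $w_{j,m}$ and
$\theta_{j,m}$ have finite limits $w_{j,\infty}$ and $\theta_{j,\infty}$, and
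$$G_m\to G_\infty=\sum_{j=1}^r w_{j,\infty}\,\delta_{\theta_{j,\infty}}
\ \mbox{ weakly},\qquad
p_m\to p_\infty=\sum_{j=1}^r w_{j,\infty}\,k(\cdot\mid\theta_{j,\infty})
\ \mbox{ in }L^1.$$
In particular, $(P_m)$ converges almost surely in total variation, and so
weakly.
\end{theorem}

\begin{proof}
By \eqref{eq:w} the weights stay positive with sum 1. Fix $j$, abbreviate
$k=k(y\mid\theta_{j,m})$, and note that $p_m\ge w_{j,m}\,k$. Integrating
\eqref{eq:w} against $p_m$ gives $E_m\,w_{j,m+1}=w_{j,m}$, so each weight is a
bounded martingale.

Let $D_m$ be one coordinate of $\theta_{j,m+1}-\theta_{j,m}$. A zero of $k$ is a
minimum in $\theta$, so $k'=0$ wherever $k=0$.\footnote{If the coordinate is at
an end point of its range and $k'$ is one-sided, argue as follows. At a lower
end point $k'\ge0$ wherever $k=0$, so
$E_mD_m=-\eta_mg_{j,m}w_{j,m}\int_{\{p_m=0\}}k'\,dy\le0$. But $D_m\ge0$, as the
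location stays in $\Theta$. Hence $D_m=0$ almost surely, and again $E_mD_m=0$
and $E_mD_m^2\le C\eta_m^2$. An upper end point is symmetric.}
Hence
$$E_m\,D_m=\eta_m\,g_{j,m}\,w_{j,m}\int k'\,dy=0$$
and
$$E_m\,D_m^2=\eta_m^2\,g_{j,m}^2\int_{\{k>0\}}\frac{(w_{j,m}\,k')^2}{p_m}\,dy
\le\eta_m^2\,g_{j,m}^2\,w_{j,m}\,I(\theta_{j,m})\le C\eta_m^2.$$
Each coordinate of $\theta_{j,m}$ is thus a martingale with variance at most
$C\sum_m\eta_m^2$.

By Theorem~\ref{thm:doob} the weights and locations converge almost surely. On
any path where they do, $G_m$ and $p_m$ converge as stated, being continuous
functions of these finitely many quantities.
\end{proof}

The moment calculation is the one in \cite{CW}. The saving is in the last step:
the limit is visibly a probability distribution, so there is no tightness to
establish. Such a passage from parameters to predictives is familiar for other
schemes; see, for example, \cite{GLPR} and \cite{ARD}.

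\subsection{Asymptotic exchangeability}

\begin{definition}[Asymptotic Exchangeability]
We call $(y_m)$ asymptotically exchangeable when the law of the shifted sequence
$(y_{m+1},y_{m+2},\ldots)$ has an exchangeable weak limit as $m\to\infty$.
\end{definition}

The topology is the product topology, so convergence means convergence in
distribution of $(y_{m+1},\ldots,y_{m+\ell})$ for every $\ell$. By L\'evy's
continuity theorem, this is the same as pointwise convergence of the
characteristic functions to that of the limit; see \cite[Chapters 4 and 5]{Kal}.

The next statement is \cite[Theorem 3]{CW}, in the generality of
\cite[Lemma 8.2(b)]{Aldous}. It does not assume \ref{R1}--\ref{R3}.

\begin{theorem}[Asymptotic Exchangeability]
\label{thm:main}
Let $P_m$ be the conditional distribution of $y_{m+1}$ given $y_{1:m}$, and
suppose $P_m\to P_\infty$ weakly almost surely. Then
$$(y_{m+1},y_{m+2},\ldots)\stackrel{d}{\to}(z_1,z_2,\ldots),$$
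where, given $P_\infty$, the $(z_i)$ are independent with distribution
$P_\infty$. In particular, $(y_m)$ is asymptotically exchangeable.
\end{theorem}

\begin{proof}
Take continuous functions $f_1,\ldots,f_\ell$ with values in $[1,2]$. Given
$y_{1:m+i-1}$, the variable $f_i(y_{m+i})/P_{m+i-1}f_i$ has mean 1. Integrating
out $y_{m+\ell},\ldots,y_{m+1}$, in that order, gives
\begin{equation}
\label{eq:key}
E\left[R_m\prod_{i=1}^\ell f_i(y_{m+i})\right]
=E\left[\prod_{i=1}^\ell P_mf_i\right],
\qquad\mbox{where}\quad
R_m=\prod_{i=1}^\ell\frac{P_mf_i}{P_{m+i-1}f_i}.
\end{equation}
Now $0<R_m\le2^\ell$, and $R_m\to1$ almost surely since
$P_mf_i\to P_\infty f_i\ge1$. Deleting $R_m$ changes the left side of
\eqref{eq:key} by at most $2^\ell E|R_m-1|$. So, by bounded convergence,
\begin{equation}
\label{eq:lim}
E\left[\prod_{i=1}^\ell f_i(y_{m+i})\right]\to
E\left[\prod_{i=1}^\ell P_\infty f_i\right]
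=E\left[\prod_{i=1}^\ell f_i(z_i)\right].
\end{equation}
Both sides are linear in each $f_i$, and continuous functions with values in
$[1,2]$ span all bounded continuous functions. Hence \eqref{eq:lim} holds for
complex exponentials, which is the required convergence of characteristic
functions.
\end{proof}

Together, Theorems~\ref{thm:conv} and~\ref{thm:main} show that under
\ref{R1}--\ref{R3} the BBM sequence is asymptotically exchangeable, the limit
being an independent sample from the random mixture $p_\infty$.

Since \eqref{eq:key} compares $P_m$ only with its next few successors, the proof
gives more than was asked. The following is not needed for the result above.

\begin{corollary}
\label{cor}
The conclusion of Theorem~\ref{thm:main} holds provided that
$P_{m+1}f-P_mf\to0$ in probability for every bounded continuous $f$, and that
$P_m$ converges in distribution, for the weak topology, to a random probability
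measure $P_\infty$.
\end{corollary}

\begin{proof}
The first condition gives $R_m\to1$ in probability, and so $E|R_m-1|\to0$. The
second gives the convergence of the right side of \eqref{eq:key}, because
$P\mapsto\prod_iPf_i$ is bounded and continuous. Thus \eqref{eq:lim} holds as
before.
\end{proof}

Both conditions are met when $P_m\to P_\infty$ in probability, which is the case
treated in \cite{LPR}.

\section{Illustrations}
\label{sec:ill}

The first illustration shows why it helps to state \ref{R2} on bounded sets. The
second shows that Corollary~\ref{cor} applies to schemes for which the
predictives have no limit in probability.

\subsection{Normal kernel}

The simulations in \cite{CW} use
$k(y\mid\theta)=\mathrm{N}(y\mid\theta,\sigma^2)$ with $\sigma$ known. On
$\Theta=\mathbb{R}$ no single integrable function dominates $k'$, since
$\sup_\theta|k'(y\mid\theta)|$ is a positive constant. However, for
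$|\theta|\le a$ we have $(y-\theta)^2\ge y^2/2-a^2$, and so
$$|k'(y\mid\theta)|\le\frac{|y|+a}{\sigma^3\sqrt{2\pi}}\,
\exp\left\{\frac{a^2}{2\sigma^2}-\frac{y^2}{4\sigma^2}\right\},$$
which gives \ref{R2}. Also $I(\theta)=1/\sigma^2$, so \ref{R3} holds for either
choice of step size in \cite{CW}. Theorems~\ref{thm:conv} and~\ref{thm:main}
therefore apply with no restriction on where the locations may go.

\subsection{Von Mises kernel with large steps}

Let $k(y\mid\theta)\propto\exp\{\cos(y-\theta)\}$ for $y\in[0,2\pi)$ and
$\theta\in\mathbb{R}$. Take $r=1$, $g\equiv1$ and $\eta_m=(m+1)^{-1/2}$, so that
\ref{R3} fails. Then \eqref{eq:theta} reads
$\theta_{m+1}=\theta_m+\eta_m\xi_m$, where the $\xi_m=\sin(y_{m+1}-\theta_m)$
are independent, identically distributed, bounded and nondegenerate. Their
characteristic function satisfies $|\psi(t)|\le e^{-bt^2}$ near 0, for some
$b>0$.

For each integer $q\ne0$ we get
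$|E\,e^{\mathrm{i}q\theta_m}|=\prod_{l=n}^{m-1}|\psi(q\eta_l)|\to0$, so
$e^{\mathrm{i}\theta_m}$ is asymptotically uniform on the circle. Now $P_m$ is a
continuous function of this point, which moves by at most $\eta_m$ at step $m$.
Both conditions of Corollary~\ref{cor} follow, and $(y_m)$ is asymptotically
exchangeable.

On the other hand,
$\int e^{\mathrm{i}y}\,dP_m(y)=\rho\,e^{\mathrm{i}\theta_m}$ for a constant
$\rho>0$, while $|E\,e^{\mathrm{i}(\theta_{2m}-\theta_m)}|\le e^{-b/2}$ for
large $m$. So $(P_m)$ does not converge in probability. For other asymptotically
exchangeable sequences with this feature, see \cite[Examples 12 and 15]{LPR}.

\section{Summary and Discussion}
\label{sec:sum}

We have proved the convergence and the asymptotic exchangeability of the BBM,
with the theorems of Doob and L\'evy as the only substantial tools. For
convergence, the martingale calculation of \cite{CW} is kept. The two tightness
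lemmas which follow it there, along with the maximal inequality and the theorem
of \cite{BPR06} on which they depend, are replaced by the continuity of a finite
mixture in its parameters.

The main simplification concerns exchangeability. The lemma of Aldous is proved
rather than quoted, and the identity \eqref{eq:key} takes the place of stable
convergence, the approximation of events which depend on the infinite future,
and the induction on limits. What remains is the tower property and one passage
to the limit. As \eqref{eq:key} makes no reference to mixtures, it is available
for any predictive resampling scheme.

\end{document}
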